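# From Weighted to Unweighted Spectral Gaps, With and Without an Anchor

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite relaxations for connected subgraph detection replace a subgraph by a reweighting of the input graph and require the reweighting to have a spectral gap. We ask what this certifies about actual subgraphs. Suppose the edge weights lie in $[0,1]$ and sum to $k$. If the weighted graph has normalized gap $\tau$ relative to an anchor vertex, we show that an unweighted subgraph with $\Omega(k)$ edges has anchored gap $\Omega(\tau)$. For the ordinary normalized spectral gap, we show that an unweighted subgraph with $\Omega(k)$ edges has gap $\Omega(\tau^{3/2})$, and that this bound is optimal up to a constant factor. The constants do not depend on the number of vertices, the degrees or the range of the weights. On bounded-degree graphs both guarantees transfer to induced subgraphs and to the matrix constraints used in detection, and the second is optimal up to a factor $\log(1/\tau)$. The guarantees concern size and connectivity, not the detection objective.

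## 1. Introduction

Locating a disease outbreak or a network intrusion often comes down to searching over well-connected subgraphs. Aksoylar, Orecchia and Saligrama (2017) relax this search to a semidefinite program (SDP). A vertex set is replaced by a positive semidefinite matrix $M$, and its induced subgraph by the graph $G[M]$ with edge weights $M_{ij}$. Connectivity is imposed by a spectral inequality for $G[M]$ relative to an anchor vertex $r$. They prove that sets of large anchored conductance are feasible, and that the support of a feasible $M$ is connected.

Connectedness of the support says little about the quality of that connection. A weighted graph can spread its mass over many scales, with a few heavy edges in one region and a great many light edges in another, and its gap may depend on all of them. This leads to our question:

> *If a reweighting of a graph has spectral gap $\tau$, how large a gap must some unweighted subgraph of comparable size have?*

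We answer it up to constant factors, and the answer depends on the anchor.

- With an anchor, the answer is of order $\tau$ (Theorem 3.1).
- Without an anchor, a gap of order $\tau^{3/2}$ is always attainable (Theorem 3.2).
- The bound $\tau^{3/2}$ cannot be improved, even if the subgraph may be smaller by a factor exponential in $\tau^{-1/2}$ (Theorem 3.3).

Thus the anchor, which makes the constraint convex, also removes a polynomial rounding loss.

### 1.1. Related Work

Linear matrix inequalities for connectivity appear in Qian, Saligrama and Chen (2014) and in Qian and Saligrama (2014). The closest rounding result we know is that of Oveis Gharan and Rezaei (2015) on maximum induced expanders. They retain the vertices whose fractional weights lie in a window on the logarithmic scale and then disregard the weights. This costs a factor exponential in the inverse normalized gap. Their SDP certifies small-set expansion, and they measure the gap against the degree of the host graph, so our theorems do not change their approximation ratio.

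Spectral sparsification (Batson, Spielman & Srivastava, 2012) produces weighted subgraphs. Spectral rounding (Lau & Zhou, 2020) produces unweighted ones, but it must dominate the fractional Laplacian on all $n$ vertices and pays an additive $O(n)$ in cost. In our setting $k$ can be far smaller than $n$, so the vertex set must be chosen too. Li, Špakula and Zhang (2021) study expanders with respect to a vertex measure and compare them with classical expanders. Louf and Skerman (2021) extract induced expanders from unweighted topological minors. We know of no earlier answer to our question that is polynomial in $\tau$ and independent of $n$.

Several ingredients of our proofs are borrowed.

- Pruning follows the pattern of expander pruning (Saranurak & Wang, 2019), with cuts replaced by capacities through Maz'ya's dyadic truncation.
- Grouping demands and then using flow integrality is familiar from single-sink network design (Hassin, Ravi & Salman, 2004).
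- Our estimate for sums along a reversible walk is of the type given by the decomposition of Lyons and Zheng (1988).
- Walks are selected with the sparsification theorem of Cohen, Nelson and Woodruff (2016).

## 2. Fractional Subgraphs and Spectral Constraints

Let $G=(V,E)$ be a finite simple graph with degrees $d_i$. For $w\in\mathbb R_{\ge0}^E$ write

$$|w|=\sum_e w_e,\qquad d_w(i)=\sum_{e\ni i}w_e,\qquad \mathcal E_w(f)=\sum_{ij\in E}w_{ij}(f_i-f_j)^2 .$$

The form $\mathcal E_w^U$ sums only over edges with both ends in $U$. For a measure $\pi$ on $V$, let $\|f\|_\pi^2=\sum_i\pi_if_i^2$ and $\operatorname{Var}_\pi(f)=\min_{a\in\mathbb R}\|f-a\|_\pi^2$.

For $w\neq0$, the *spectral gap* $\lambda(w)$ and the *anchored gap* $\lambda_r(w)$ are the largest constants such that, for all $f$,

$$\mathcal E_w(f)\ge\lambda(w)\operatorname{Var}_{d_w}(f),\qquad \mathcal E_w(f)\ge\lambda_r(w)\,\|f-f_r\|_{d_w}^2 .$$

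A *fractional subgraph* is a nonzero $w\in[0,1]^E$. A *subgraph* $H$ is a set of edges, identified with its indicator vector. Thus $|H|$ counts edges, and $\lambda(H)$ is the gap of simple random walk on $H$. The letters $c,C$ and all asymptotic notation refer to absolute positive constants.

With $\tau=\gamma^2/2$, the constraint of Aksoylar et al. (2017) reads

$$\sum_{ij\in E}M_{ij}(f_i-f_j)^2\ \ge\ \tau\sum_i d_iM_{ii}(f_i-f_r)^2\quad\text{for all } f. \tag{1}$$

Its unanchored counterpart is

$$\sum_{ij\in E}M_{ij}(f_i-f_j)^2\ \ge\ \tau\min_{a}\sum_i d_iM_{ii}(f_i-a)^2\quad\text{for all } f. \tag{2}$$

Both are invariant under scaling, so we may assume $M_{ii}\le1$. We put $\operatorname{Vol}(M)=\sum_id_iM_{ii}$. For $M=1_S1_S^\top$ this equals $\operatorname{Vol}(S)=\sum_{i\in S}d_i$.

## 3. Rounding Guarantees

All proofs are in the appendix.

### 3.1. Rounding with an Anchor

**Theorem 3.1.** *Let $0<\tau\le1$, and let $w$ be a fractional subgraph with $\lambda_r(w)\ge\tau$. Then there is a subgraph $H$ with*

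$$|H|\ge|w|/7\qquad\text{and}\qquad\lambda_r(H)\ge c\tau .$$

Maximizing $|w|$ subject to $\lambda_r(w)\ge\tau$ is an SDP. By Theorem 3.1, its value is at least the size of the largest subgraph with anchored gap $\tau$, and at most seven times the size of the largest with anchored gap $c\tau$. The rounding uses an electrical flow, a minimum-cost flow and a sequence of eigenvector computations.

### 3.2. Rounding without an Anchor

**Theorem 3.2.** *Let $0<\tau\le1$, and let $w$ be a fractional subgraph with $\lambda(w)\ge\tau$. Then there is a subgraph $H$ with*

$$|H|\ge|w|/6\qquad\text{and}\qquad\lambda(H)\ge c\tau^{3/2}.$$

The proof finds a scale $N\ge|w|$ and $O(N)$ hub vertices that lie within distance $O(\ell)$ of most of the mass, where $\ell\approx\tau^{-1/2}$. It joins the hubs by $O(N)$ random-walk trajectories of length $\ell$, chosen so that the hubs retain a Poincaré inequality with constant $\tau$. The trajectories have $O(N\ell)$ edges in total, and this dilution costs one factor of $\ell$. The next theorem shows that every method must pay it.

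**Theorem 3.3.** *For every sufficiently small $\tau>0$ there are graphs with fractional subgraphs $w$, having $\lambda(w)\ge\tau$ and $|w|$ arbitrarily large, of each of the following two kinds.*

*(a) Every subgraph $H$ with $|H|\ge e^{-c/\sqrt\tau}\,|w|$ has $\lambda(H)\le C\tau^{3/2}$.*

*(b) The maximum degree is at most $21$, and every subgraph $H$ with $|H|\ge e^{-c/(\sqrt\tau\log(1/\tau))}\,|w|$ has $\lambda(H)\le C\tau^{3/2}\log(1/\tau)$.*

### 3.3. Consequences for the Matrix Constraints

**Corollary 3.4.** *Let $0<\tau\le1$. Let $M\succeq0$ be entrywise nonnegative, with $M_{ii}\le1$ and $\operatorname{Vol}(M)>0$.*

*(a) Suppose $M$ satisfies (1) and all vertices other than $r$ have degree at most $\Delta$. Then there is a set $S\ni r$ with $\operatorname{Vol}(S)\ge\operatorname{Vol}(M)/7$ such that $1_S1_S^\top$ satisfies (1) with parameter $c\tau/\Delta$.*

*(b) Suppose $M$ satisfies (2) and all degrees are at most $\Delta$. Then there is a set $S$ with $\operatorname{Vol}(S)\ge\operatorname{Vol}(M)/7$ such that $1_S1_S^\top$ satisfies (2) with parameter $c\tau^{3/2}/\Delta$.*

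*(c) For $\Delta=21$ and small $\tau$, the parameter in (b) is optimal up to a factor $O(\log(1/\tau))$, even when $M$ has rank one.*

## 4. Pruning and Sparsification

Our constructions first control a part of the subgraph and then discard what is poorly attached to it. Doing this through Cheeger's inequality would square the gap, so we work with energies throughout.

**Lemma 4.1.** *Let $w\ge0$, let $\pi$ be a measure, let $\eta>0$, and put $J(f)=\mathcal E_w(f)+\eta\|f\|_\pi^2$. Suppose $f:V\to[0,1]$ equals $1$ on $Z$. Suppose $g\ge0$ vanishes on $Z$ and satisfies $\mathcal E_w^{V\setminus Z}(g)<\eta\|g\|_\pi^2$.*

*Then there are a nonempty $A\subseteq\operatorname{supp}g$ and $f':V\to[0,1]$ such that $f'=1$ on $Z\cup A$, $f'=f$ outside $\operatorname{supp}g$, and*

$$J(f')\le J(f)+32\eta\,\pi(A).$$

Now let $\mu$ be a probability measure with $\mathcal E_w(f)\ge\tau\operatorname{Var}_\mu(f)$ for all $f$, where $\tau>0$. Set $\eta=\tau/1024$ and

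$$\operatorname{cap}(Z)=\min\{\mathcal E_w(f)+\eta\|f\|_\mu^2\ :\ f:V\to[0,1],\ f=1\text{ on }Z\}.$$

Taking pointwise maxima shows that $\operatorname{cap}$ is subadditive.

**Lemma 4.2.** *In this setting, let $\nu$ be any probability measure and let $\pi=\mu+10^{-4}\nu$. If $\operatorname{cap}(Z)\le\eta/100$, then there is $U\subseteq V\setminus Z$ with $\mu(U)\ge1/2$ and*

$$\mathcal E_w^U(g)\ge\eta\operatorname{Var}_{\pi|_U}(g)\quad\text{for all }g.$$

We also use the following stable-rank version of the Batson–Spielman–Srivastava theorem.

**Theorem 4.3** (Cohen, Nelson & Woodruff, 2016). *Let $z$ be a finitely supported random vector with $\mathbb E zz^\top\preceq I$ and $\mathbb E\|z\|^2\le K$, where $K\ge1$. There are $O(K)$ outcomes $z_i$ and weights $s_i\ge0$ such that $\|\sum_is_iz_iz_i^\top-\mathbb Ezz^\top\|\le1/4$.*

## 5. Conclusion

A fractional subgraph with gap $\tau$ certifies an actual subgraph of comparable size. Its gap is of order $\tau$ in the anchored case, and of order $\tau^{3/2}$ in the worst unanchored case. The logarithmic factor for bounded degrees remains open. We have not bounded the running time of the construction in Theorem 3.2, and neither rounding is claimed to preserve a given scan objective.

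# Appendix

Fix an orientation of the edges, and let $\nabla f\in\mathbb R^E$ be the vector of differences of $f$.

### Proof of Lemma 4.1

*Proof.* Put $U=V\setminus Z$. For $j\in\mathbb Z$ let

$$g_j=\min\{1,(2^{-j}g-1)_+\},\qquad A_j=\{g\ge2^{j+1}\}.$$

The functions $2^jg_j$ are nonnegative nondecreasing functions of $g$, and they sum to $g$. Hence $\sum_j4^j\mathcal E_w^U(g_j)\le\mathcal E_w^U(g)$ and $\sum_j4^j\|g_j\|_\pi^2\le\|g\|_\pi^2$. Considering at each vertex the largest $j$ with $2^{j+1}\le g$ gives $\sum_j4^j\pi(A_j)\ge\|g\|_\pi^2/16$. Therefore some $j$ satisfies

$$\mathcal E_w^U(g_j)+\eta\|g_j\|_\pi^2<32\eta\,\pi(A_j).$$

Take $A=A_j$ and $f'=\max\{f,g_j\}$. On edges meeting $Z$ we have $|\nabla f'|\le|\nabla f|$. On the other edges, $(\nabla f')^2\le(\nabla f)^2+(\nabla g_j)^2$. Finally $f'^2\le f^2+g_j^2$, which gives the bound on $J(f')$. ☐

### Proof of Lemma 4.2

*Proof.* Let $\theta=10^{-4}$ and $\beta=1/100+33\theta<1/50$, and define $J$ using $\pi$. We enlarge $Z$ while maintaining a function $f:V\to[0,1]$, equal to $1$ on $Z$, such that

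$$J(f)\le\eta\big(\tfrac1{100}+\theta+32\pi(Z)\big)\qquad\text{and}\qquad J(f)\le2\beta\eta .$$

The minimizer defining $\operatorname{cap}(Z)$ satisfies both initially.

Suppose the required inequality fails on $U=V\setminus Z$. Subtract a $\pi|_U$-median from a violating function, and take its positive or its negative part. This gives $g\ge0$, supported in $U$, with $\mathcal E_w^U(g)<\eta\|g\|_\pi^2$ and $\pi(\operatorname{supp}g)\le(1+\theta)/2$. Lemma 4.1 yields $f'$ and a larger set $Z'=Z\cup A$ satisfying the first invariant. In particular $J(f')\le\eta(\beta+32\mu(Z'))$.

The second invariant for $f$ gives $\mu\{f>1/2\}\le8\beta$. Hence

$$\mu\{f'\le1/2\}\ge1-8\beta-(1+\theta)/2\ge1/4 .$$

As $f'=1$ on $Z'$, it follows that $\operatorname{Var}_\mu(f')\ge\mu(Z')/16$. Thus

$$64\eta\,\mu(Z')\le\tau\operatorname{Var}_\mu(f')\le J(f')\le\eta(\beta+32\mu(Z')).$$

So $32\mu(Z')\le\beta$, which restores the second invariant. The process terminates, and at the end $\mu(Z)\le\|f\|_\mu^2\le2\beta<1/2$. ☐

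### Proof of Theorem 3.1

*Proof.* Replace $G$ by the support of $w$, which is connected and contains $r$. Let $k=|w|$ and $s=\lceil\tau^{-1/2}\rceil$. A connected subgraph with $m$ edges containing $r$ has anchored gap at least $1/(2m^2)$, by Cauchy–Schwarz along paths. If $k\le10s$, take such a subgraph with $m=\lceil k\rceil$. Assume from now on that $k>10s$.

**Clusters.** Partition $E$ into connected clusters, each with between $s$ and $3s$ edges. To do so, split vertices until $G$ becomes a rooted tree on the same edges. While more than $3s$ edges remain, take a deepest vertex with at least $s$ edges below it. Each of its branches has at most $s$ edges, so we can remove a union of branches with between $s$ and $2s$ edges. Choose a vertex $v_K$ in each cluster $K$.

**A fractional flow.** Let $F^0$ be the electrical flow, with conductances $w$, that delivers $d_w(i)/2$ from $r$ to each vertex $i$. Its energy is

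$$\sum_e\frac{(F^0_e)^2}{w_e}=\sup_f\frac{\big(\sum_i\frac12d_w(i)(f_i-f_r)\big)^2}{\mathcal E_w(f)}\le\frac{k}{2\tau}\le ks^2 .$$

Hence $\|F^0\|_2^2\le ks^2$ and, by Cauchy–Schwarz, $\|F^0\|_1\le ks$.

For each cluster $K$ and each $e\in K$, route $w_e/2$ from each end of $e$ to $v_K$ along a simple path in $K$. Call the resulting flow $F^1$. An edge of $K$ carries at most $w(K)\le3s$, so $\|F^1\|_1\le3ks$ and $\|F^1\|_2^2\le9ks^2$.

The flow $F=(F^0+F^1)/s$ delivers $w(K)/s\le3$ to each $v_K$, for a total of $k/s$. It satisfies $\|F\|_1\le4k$ and $\|F\|_2^2\le16k$.

**An integral flow.** Replace each edge, in both directions, by parallel unit-capacity arcs with costs $1,3,5,\dots$. Sending $x\ge0$ units across it costs at most $x^2+x$, and exactly $x^2$ when $x$ is an integer. Join each $v_K$ to a new sink by an arc of capacity $3$.

By integrality of minimum-cost flows, there is an integral flow $F^*$ with $\|F^*\|_2^2\le20k$ that delivers $y_K\in\{0,1,2,3\}$ to $v_K$, where $\sum_Ky_K=\lfloor k/s\rfloor$. Call $K$ *selected* if $y_K\ge1$. The number $q$ of selected clusters lies between $0.3k/s$ and $k/s$. Let $H_0$ consist of the selected clusters and the support of $F^*$. Then $|H_0|\le23k$.

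**Pruning.** Work in $H_0$ with $\pi=d_{H_0}$ and $\eta=10^{-8}\tau$, starting from $Z=\emptyset$ and $f=0$. Apply Lemma 4.1 as long as some admissible $g$ has $g_r=0$. Throughout, $f_r=0$ and

$$\mathcal E_{H_0}(f)\le32\eta\,\pi(V)\le1472\eta k. \tag{3}$$

Let $H$ consist of the edges of $H_0$ that avoid the final set $Z$. Given any function $u$, the stopping condition applied to $|u-u_r|$ on $V\setminus Z$ gives $\mathcal E_H(u)\ge\eta\|u-u_r\|_{d_H}^2$.

It remains to bound $|H|$. If $K$ meets $Z$, then $1\le f(v_K)+\sum_{e\in K}|\nabla_ef|$. Also $\sum_Ky_Kf(v_K)=\langle F^*,\nabla f\rangle$. If at least $q/2$ selected clusters met $Z$, we would get

$$q/2\le\big(\sqrt{20k}+\sqrt{3k}\big)\sqrt{\mathcal E_{H_0}(f)} .$$

This implies $\mathcal E_{H_0}(f)\ge10^{-4}k\tau$, contradicting (3). Therefore $|H|\ge sq/2\ge k/7$. ☐

### Proof of Theorem 3.2

*Proof.* Replace $G$ by the support of $w$, and let $k=|w|$. Divide all weights by $2k$. Now $|w|=1/2$, the measure $\mu=d_w$ is a probability measure, and $w_e\le1/(2k)$. Let $\ell=\lceil\tau^{-1/2}\rceil$, and use $\eta$ and $\operatorname{cap}$ from Section 4.

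**Step 1: choosing the scale.** List the edges as $e_1,e_2,\dots$ in nonincreasing order of weight, and let $W_j$ be the set of ends of the first $j$ edges. Since $\operatorname{cap}(V)=\eta$, there is a least $j$ with $\operatorname{cap}(W_j)>\eta/200$. Put

$$W=W_j,\qquad N=1/w_{e_j}\ge2k .$$

Then $|W|\le2j\le N$. Every edge with an end outside $W_{j-1}$ has weight at most $1/N$.

Let $\rho$ be the graph distance to $W$, and let $R_0=20/\sqrt\eta$. The test function $(1-\rho/R_0)_+$ gives

$$\frac{\eta}{200}<\frac1{2R_0^2}+\eta\,\mu\{\rho<R_0\},$$

so $\mu\{\rho<R_0\}\ge3/800$. Moreover $\operatorname{Var}_\mu(\rho)\le1/(2\tau)$, because $\rho$ is $1$-Lipschitz. Together these give $\|\rho\|_\mu^2=O(1/\tau)$. The test function $\min\{1,\rho/R\}$ now shows that $\operatorname{cap}\{\rho\ge R\}\le\eta/200$ for some integer $R=O(\ell)$.

Apply Lemma 4.2, with $\nu=\mu$, to $Z=W_{j-1}\cup\{\rho\ge R\}$. We obtain a set $U$ with $\mu(U)\ge1/2$ such that:

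- every edge meeting $U$ has weight at most $1/N$;
- every vertex of $U$ is within distance $R$ of $W$;
- the conditional measure $\mu'=\mu(\cdot\mid U)$ satisfies $\mathcal E_w^U(g)\ge\eta\,\mu(U)\operatorname{Var}_{\mu'}(g)$ for all $g$.

**Step 2: hubs.** Take a shortest-path forest of $G$ rooted at $W$, and process it from the leaves upward. Declare a vertex a *hub* if it lies in $W$, or if its unassigned descendants, itself included, have $\mu'$-mass at least $1/N$. In that case assign those descendants to it.

There are at most $2N$ hubs. The forest path from a vertex of $U$ to its hub has at most $R$ edges. Each edge lies on these paths for a set of vertices of $\mu'$-mass less than $1/N$. Let $\sigma(v)$ be the $\mu'$-mass assigned to the hub $v$. Since $\mu'(v)\le2d_v/N$,

$$\sigma(v)\le\mu'(v)+d_v/N\le3d_v/N. \tag{4}$$

**Step 3: a random walk between hubs.** Define a Markov chain on $U$ by $P(i,j)=w_{ij}/(2\mu_i)$ for adjacent $i,j\in U$, with the remaining probability on the diagonal. It is reversible with respect to $\mu'$ and positive semidefinite, and its gap is at least $\eta/2$.

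Let $X_0,\dots,X_\ell$ be a stationary trajectory. Extend it at both ends along the forest to a walk $\Gamma$ from $\operatorname{hub}(X_0)$ to $\operatorname{hub}(X_\ell)$. Let $\chi\in\mathbb R^E$ count the signed traversals of each edge by $\Gamma$, and let $\delta=1_{\operatorname{hub}(X_\ell)}-1_{\operatorname{hub}(X_0)}$. Then $\langle\chi,\nabla f\rangle=\langle\delta,f\rangle$. Since $\ell\eta/2\le1$,

$$\mathbb E\langle\delta,f\rangle^2\ge2\big(1-(1-\eta/2)^\ell\big)\operatorname{Var}_\sigma(f)\ge\frac{\ell\eta}2\operatorname{Var}_\sigma(f). \tag{5}$$

We claim that, with $L=6(\ell+R)=O(\ell)$,

$$\mathbb E\chi\chi^\top\preceq\frac LN I,\qquad\mathbb E\|\chi\|^2\le L. \tag{6}$$

View $\omega\in\mathbb R^E$ as an antisymmetric function on pairs of vertices, and set $\varphi(i)=\sum_jP(i,j)\omega(i,j)$. Reversibility gives $\mathbb E[\omega(X_s,X_{s+1})\mid X_{s+1}]=-\varphi(X_{s+1})$. For $s<t$ the Markov property therefore gives

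$$\mathbb E\big[\omega(X_s,X_{s+1})\,\omega(X_t,X_{t+1})\big]=-\langle\varphi,P^{t-s-1}\varphi\rangle_{\mu'}\le0 .$$

So the part $\chi'$ of $\chi$ coming from the trajectory satisfies

$$\mathbb E\langle\chi',\omega\rangle^2\le\ell\,\mathbb E\,\omega(X_0,X_1)^2\le2\ell\sum_{e\subseteq U}w_e\omega_e^2 .$$

Its second-moment matrix thus has norm at most $2\ell/N$ and trace at most $\ell$. For each of the two forest parts, Cauchy–Schwarz and Step 2 give norm at most $R/N$ and trace at most $R$. Adding the three parts proves (6).

**Step 4: selecting walks.** Let $\Sigma=\mathbb E\delta\delta^\top$, which has rank at most $2N$. Apply Theorem 4.3 to

$$z=\frac1{\sqrt2}\Big((\Sigma^+)^{1/2}\delta,\ \sqrt{N/L}\;\chi\Big).$$

Both diagonal blocks of $\mathbb Ezz^\top$ are at most $I/2$, so $\mathbb Ezz^\top\preceq I$. Its trace is at most $3N/2$. We obtain $O(N)$ walks $\Gamma_i$ and weights $s_i$. The two diagonal blocks of the approximation give

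$$\sum_is_i\delta_i\delta_i^\top\succeq\frac12\Sigma,\qquad\sum_is_i\chi_i\chi_i^\top\preceq\frac{2L}NI. \tag{7}$$

Let $H_0$ be the union of these walks, together with $\lceil N\sigma(v)/3\rceil$ edges at each hub $v$. Such edges exist by (4). Then $m=|H_0|=O(N\ell)$. Every $\chi_i$ is supported on $H_0$, so (5) and (7) imply

$$\frac{\ell\eta}4\operatorname{Var}_\sigma(f)\le\sum_is_i\langle\chi_i,\nabla f\rangle^2\le\frac{2L}N\,\mathcal E_{H_0}(f).$$

That is, $\mathcal E_{H_0}(f)\ge cN\tau\operatorname{Var}_\sigma(f)$ for all $f$.

**Step 5: pruning.** Apply Lemma 4.2 to the unweighted graph $H_0$, with $\sigma$ in place of $\mu$, with $\nu=d_{H_0}/(2m)$, and with $Z=\emptyset$. We get $U'$ with $\sigma(U')\ge1/2$ and

$$\mathcal E_{H_0}^{U'}(f)\ge\lambda'\min_a\sum_{i\in U'}d_{H_0}(i)(f_i-a)^2,\qquad\lambda'=\Omega(N\tau/m)=\Omega(\tau^{3/2}).$$

Let $H$ consist of the edges of $H_0$ with at least one end in $U'$. Then

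$$|H|\ge\frac12\sum_{i\in U'}d_{H_0}(i)\ge\frac{N\sigma(U')}6\ge\frac k6 .$$

For an edge $ij$ with $i\in U'$, use $(f_j-a)^2\le2(f_i-a)^2+2(f_i-f_j)^2$. Summing over $H$ gives $\operatorname{Var}_{d_H}(f)\le(3/\lambda'+2)\mathcal E_H(f)$. Hence $\lambda(H)\ge c\tau^{3/2}$. ☐

### Proof of Theorem 3.3

The construction forces every large subgraph with a good gap to consist mostly of long unbranched paths. It also carries a map to Euclidean space that moves only diffusively along those paths. We first describe a base graph.

**Lemma A.1.** *There is $\kappa>0$ such that, for all large $n$, some graph $Y$ on $n$ vertices of maximum degree at most $20$ has a matching $F$ with $|F|\ge n/5$ and the following properties.*

*(i) The second eigenvalue of the combinatorial Laplacian of $Y-F$ is at least $1$.*

*(ii) The girth of $Y$ exceeds $\kappa\log n$.*

*(iii) Every subgraph with at most $\sqrt n$ vertices and minimum degree at least $2$ contains a path of at least $\kappa\log n$ vertices, all of degree $2$ in that subgraph.*

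*Proof.* Let $g=\kappa\log n$ and $\varepsilon=1/(4g)$, and consider the $20$-regular configuration model. Exposing half-edges one at a time shows that a fixed set of $s\le\sqrt n$ vertices spans more than $(1+\varepsilon)s$ edges with probability at most $2^{20s}(2s/n)^{(1+\varepsilon)s}$. The probability that any such set exists is at most

$$\sum_{s\ge1}\big(2^{21}e\,(2/\sqrt n)^\varepsilon\big)^s .$$

This is an arbitrarily small constant when $\kappa$ is small.

The model is simple with probability bounded away from zero. By Friedman (2008), a random simple $20$-regular graph has second Laplacian eigenvalue at least $20-2\sqrt{19}-o(1)>11$ with probability $1-o(1)$. Fix a simple graph with this eigenvalue bound and with no dense set as above.

Its cycles of length at most $g$ are vertex-disjoint, since two that meet would span at least $s+1$ edges on $s\le2g$ vertices. Delete one edge from each to obtain $Y$, which satisfies (ii). A maximal matching $F$ of $Y$ has at least $9.5n/39\ge n/5$ edges. Deleting a matching lowers the eigenvalue by at most $2$, which gives (i).

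For (iii), a component that is a cycle suffices by (ii). Otherwise a subgraph on $s$ vertices splits into at most $3\varepsilon s$ paths between vertices of degree at least $3$, with interior vertices of degree $2$. One of these paths has at least $4g/3$ edges. ☐

*Proof of Theorem 3.3.* Let $h$ be a large integer, and choose the parameters as follows:

$$\text{(a)}\ \ \ell=h,\ \ n=2^{h^2};\qquad\qquad\text{(b)}\ \ \ell=\lfloor h/(4\log_2h)\rfloor,\ \ n=2^h .$$

In both cases $\ell\le\min\{h,\kappa\log n\}$, $n\ge10^\ell$, $6h^{\ell+3}\le\sqrt n$, and $2^{-\ell/2}\le h^{-3}$. We construct $w$ such that

$$\lambda(w)\ge\frac c{h^2},\qquad\text{and}\qquad\lambda(H)\le\frac C{\ell h^2}\ \text{ whenever }|H|\ge2^{-\ell/2}|w|. \tag{8}$$

Taking $h=\lfloor c'/\sqrt\tau\rfloor$ then proves both parts.

**Labels.** Orient $F$, and give its edges independent uniform labels $\alpha\in\{-1,0,1\}^\ell$. Other edges of $Y$ get label $0$, and reversing an edge negates its label. Call a simple path with $s\le\ell$ edges *bad* if its label sum has squared norm greater than $100\ell s$.

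Each coordinate $\zeta$ of the sum is subgaussian, with $\mathbb Ee^{\zeta^2/(4s)}\le\sqrt2$. So a path is bad with probability at most $2^{\ell/2}e^{-25\ell}$. There are at most $2n\,20^\ell$ paths, so the expected number of edges on bad paths is $o(n3^{-\ell})$. By Chebyshev's inequality, with probability $1-o(1)$ every label occurs at least $n3^{-\ell}/10$ times on $F$.

We can therefore fix the labels and delete edges of $F$ from $Y$ so that no bad path remains and every label occurs exactly $\lceil n3^{-\ell}/20\rceil$ times on $F$. Properties (i)–(iii) persist. By (ii), cancelling backtracks turns any walk of $s\le\ell$ steps into a simple path. So its label sum has squared norm at most $100\ell s$.

**The graph.** Let $B$ be the cover of $Y$ with vertex set $\mathbb Z_h^\ell\times V(Y)$ and edges $(z,u)\sim(z+\alpha(u,v),v)$. To $B$ add a rooted tree $T_z$ for each $z$.

- In case (a), $T_z$ is a single vertex.
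- In case (b), $T_z$ is a complete binary tree of depth $h$, with leaves indexed by $V(Y)$.

Join each $(z,y)$ to $T_z$ by a path of $h$ edges, called a *leg*. It ends at the single vertex in case (a), and at the leaf $y$ in case (b). Call the resulting graph a *block*.

Let $X$ be a $3$-regular graph on $t$ vertices with spectral gap at least an absolute constant, where $t$ is arbitrarily large compared with the size of a block. Take one block for each $x\in V(X)$. For each edge $xx'$ of $X$ and each $z$, join the roots of $T_z$ in blocks $x$ and $x'$ by a path of $h$ edges, called a *link*. This is the graph $G$. In case (b) its maximum degree is at most $21$.

Assign each link to one of its two end blocks. Every vertex then has a block $x$ and a *position* $z$, and only edges of $B$ change the position. Define $\Phi:V\to\mathbb R^\ell$ by letting $\Phi_j$ be the distance from $z_j$ to $0$ in the cycle $\mathbb Z_h$.

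A walk of at most $\ell$ steps that leaves a copy of $B$ can re-enter $B$ only at the vertex where it left. So the label bound applies to it. Cutting longer walks into pieces, we find that vertices $u,v$ joined by a walk of $s$ steps satisfy

$$\|\Phi(u)-\Phi(v)\|^2\le400\,s\max\{s,\ell\}. \tag{9}$$

**The weights.** Define

$$p_i=\begin{cases}h/n&\text{on copies of }B,\\ 1/n&\text{in the interior of a leg},\\ 2^{-j}&\text{at depth }j\text{ in a tree }T_z,\\ 1&\text{in the interior of a link},\end{cases}\qquad\qquad w_{ij}=\min\{p_i,p_j\}.$$

Then $p_i\le d_w(i)\le21p_i$. The vertices with a given pair $(x,z)$ have total $p$-mass $\Theta(h)$. Also $|w|\ge th^\ell$.

**The weighted gap.** Fix $f$ and write $\mathcal E=\mathcal E_w(f)$. Let $b_{x,z}$ be the mean of $f$ on the fibre $\{z\}\times V(Y)$ of block $x$. By (i),

$$\sum_{x,z}\ \sum_{i\text{ in the fibre}}p_i(f_i-b_{x,z})^2\le\mathcal E. \tag{10}$$

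Consider the path from the root of $T_z$ to a uniformly random vertex of the fibre. It has at most $2h$ edges. It contains each tree or leg edge $e$ with probability $w_e$, and each tree or interior leg vertex $i$ with probability $p_i$.

Let $\mathcal E_{x,z}$ be the energy on this tree and its legs, and let $\bar f$ be the value at the root. Cauchy–Schwarz gives

$$(b_{x,z}-\bar f)^2\le2h\,\mathcal E_{x,z},\qquad\sum_{i\text{ in the tree or inside a leg}}p_i(f_i-\bar f)^2\le2h(2h+1)\,\mathcal E_{x,z}.$$

Along a link, the squared difference between any two values is at most $h$ times the energy of the link. Combining these estimates with (10),

$$\sum_ip_i\,(f_i-b_{x(i),z(i)})^2\le Ch^2\mathcal E,\qquad\sum_{xx'\in E(X)}\sum_z(b_{x,z}-b_{x',z})^2\le Ch\,\mathcal E. \tag{11}$$

Next, for each edge of $B$ above $F$, compare the means of its two fibres through its endpoints. These edges form a matching, have weight $h/n$, and carry every label equally often. Together with (10), this gives

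$$\frac h{20}\sum_{x,z}\mathbb E_\alpha(b_{x,z}-b_{x,z+\alpha})^2\le6\mathcal E,$$

where $\alpha$ is uniform on $\{-1,0,1\}^\ell$.

The walk $z\mapsto z+\alpha$ has eigenvalues $\prod_j\frac13\big(1+2\cos(2\pi k_j/h)\big)$ for $k\in\mathbb Z_h^\ell$, so its gap is $\Omega(h^{-2})$. Tensorizing its Poincaré inequality with that of $X$ yields $\min_a\sum_{x,z}(b_{x,z}-a)^2\le Ch\mathcal E$. With (11), we conclude that

$$\operatorname{Var}_p(f)\le Ch^2\,\mathcal E_w(f). \tag{12}$$

This proves the first half of (8).

**Subgraphs with a good gap are sparse.** Let $H$ have $m\ge2^{-\ell/2}|w|\ge2^{-\ell/2}th^\ell$ edges. Volumes below are measured by $d_H$. We may assume $\lambda(H)\ge h^{-3}$, so $H$ is connected.

As $t$ is large, a block with its incident links has volume at most $m/10$. At most $3h^\ell$ edges leave a block. Testing with the indicator of the block shows that $H$ has at most $6h^{\ell+3}\le\sqrt n$ vertices in it.

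We claim that every $H'\subseteq H$ of minimum degree at least $2$ contains a path of $\ell-1$ vertices of degree $2$ in $H'$. If $H'$ uses an edge of a leg or link, it contains that whole path, and the claim follows. Otherwise a component of $H'$ lies in a copy of $B$. It projects to a subgraph of $Y$ with minimum degree at least $2$ and at most $\sqrt n$ vertices. The path supplied by (iii) lifts to $H'$, because the projection is injective on the edges at each vertex.

Now repeatedly delete either a vertex of degree at most one or such a path. The first operation does not lower the number of edges minus the number of vertices. The second lowers it by at most one. Hence

$$|H|-|V(H)|\le\frac{|V(H)|}{\ell-1}=O(m/\ell). \tag{13}$$

**Straightening $\Phi$.** Let $Q_0\subseteq V(H)$ be a maximal set with pairwise distances greater than $\ell$ in $H$. Balls of radius $\lfloor\ell/2\rfloor$ around its points are disjoint, so $|Q_0|=O(m/\ell)$. Repeatedly delete leaves outside $Q_0$, obtaining $H_1$. Let $Q$ consist of $Q_0$ and the vertices of degree at least $3$ in $H_1$.

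Deleting leaves preserves the left side of (13), and all leaves of $H_1$ lie in $Q_0$. Thus $\sum_{v\in Q}d_{H_1}(v)=O(m/\ell)$. Consequently $H_1$ is an edge-disjoint union of $O(m/\ell)$ paths, possibly closed, with ends in $Q$ and interiors outside $Q$. By maximality of $Q_0$, each has at most $2\ell+1$ edges, and each deleted tree has depth at most $\ell$.

Define $\Psi:V(H)\to\mathbb R^\ell$ to equal $\Phi$ on $Q$, to be linear along each of these paths, and to be constant on each deleted tree. By (9), a path with $s$ edges has energy at most $400\max\{s,\ell\}=O(\ell)$. Therefore

$$\sum_{uv\in H}\|\Psi(u)-\Psi(v)\|^2=O(m),\qquad\max_v\|\Psi(v)-\Phi(v)\|=O(\ell). \tag{14}$$

**Bounding $\lambda(H)$.** Let $\xi$ be the $d_H$-weighted mean of $\Psi$. Put $R=h\sqrt\ell/100$, so that $\ell=o(R)$, and let

$$A=\{v\in V(H):\|\Phi(v)-\xi\|<R/2\}.$$

Suppose first that $A$ has volume at most $m$. Then $\|\Psi-\xi\|\ge R/4$ on a set of volume at least $m$. Summing the Poincaré inequality over the coordinates of $\Psi$ and using (14) gives $\lambda(H)=O(R^{-2})$, as required.

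Suppose now that $A$ has volume greater than $m$. Let $D=R/40$ and $\varphi=(1-\operatorname{dist}_H(\cdot,A)/D)_+$. By (9), $\varphi$ is supported on vertices with $\|\Phi-\xi\|<R$.

At most $2^{-\ell}h^\ell$ positions satisfy this inequality. Indeed, it forces $|\Phi_j-\xi_j|<\sqrt2h/100$ in at least half of the coordinates. For a uniform position, these events are independent and each has probability at most $1/16$. So the fraction of such positions is at most $2^\ell16^{-\ell/2}=2^{-\ell}$.

Split the blocks, with their assigned links, into two groups that each contain volume at least $m/3$ of $A$. Let $u=\varphi$ on one group and $u=-\varphi$ on the other. Then $\operatorname{Var}_{d_H}(u)\ge2m/3$. Only link edges join the two groups, at most one per link, and there are $3t/2$ links at each position. Hence

$$\mathcal E_H(u)\le\frac m{D^2}+4\cdot\frac{3t}2\cdot2^{-\ell}h^\ell\le m\Big(\frac1{D^2}+6\cdot2^{-\ell/2}\Big).$$

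Again $\lambda(H)=O(1/(\ell h^2))$. This completes the proof of (8). ☐

### Proof of Corollary 3.4

*Proof.* Let $w_{ij}=\max\{M_{ii},M_{jj}\}$. Then $w_{ij}\ge M_{ij}$ because $M\succeq0$, and $|w|\ge\operatorname{Vol}(M)/2$. On each edge, bound the value at the lighter end through the value at the heavier end. For every $a$, this gives

$$\sum_id_w(i)(f_i-a)^2\le3\sum_id_iM_{ii}(f_i-a)^2+2\mathcal E_w(f).$$

So (1) implies $\lambda_r(w)\ge\tau/5$, and (2) implies $\lambda(w)\ge\tau/5$.

Apply Theorem 3.1 or Theorem 3.2, and let $S=V(H)$. Then $\operatorname{Vol}(S)\ge2|H|\ge\operatorname{Vol}(M)/7$. The induced graph $G_S$ contains $H$, and $d_i\le\Delta\,d_H(i)$ for every $i\in S$ covered by the degree assumption. This proves (a) and (b).

For (c), use the graph of Theorem 3.3(b) with $M_{ij}=\sqrt{p_ip_j}$. This matrix has rank one, $M_{ij}\ge w_{ij}$, $d_iM_{ii}\le21p_i$, and $\operatorname{Vol}(M)=\Theta(|w|)$. By (12) it satisfies (2) with parameter $\Omega(h^{-2})$.

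If $\operatorname{Vol}(S)\ge\operatorname{Vol}(M)/7$ and $1_S1_S^\top$ satisfies (2) with parameter $\tau'>0$, then $G_S$ is connected, has $\Omega(|w|)$ edges, and has $\lambda(G_S)\ge\tau'$. By (8), $\tau'=O(h^{-3}\log h)$. Taking $h=\lfloor c'/\sqrt\tau\rfloor$ proves (c). ☐
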